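# Conditional-Value-at-Risk Estimation at a Cost Independent of the Risk Level for Generic Holomorphic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced-order models (ROMs) lower the number of full-order solves needed to estimate the Conditional-Value-at-Risk (CVaR) at level $\beta$, but finding the risk region by rejection still takes about $1/(1-\beta)$ ROM evaluations per sample. This paper removes the dependence on $\beta$, and exceeds the Monte Carlo rate, for generic holomorphic models. The quantity of interest (QoI) depends holomorphically on infinitely many independent uniform parameters whose influence decays like $j^{-a}$, $a>2$, and satisfies three nondegeneracy conditions. We prove that these conditions hold almost surely after an arbitrarily small random linear perturbation of any such holomorphic QoI. For every $s<a-1$, a deterministic algorithm computes CVaR to accuracy $\varepsilon$ with at most $\varepsilon^{-1/s}$ full-order evaluations and arithmetic operations in total. This holds for all $\beta\in(0,1)$ and all $\varepsilon$ below a threshold that depends on the QoI but not on $\beta$. Arithmetic is exact, and evaluations at complex parameters are allowed. No deterministic algorithm has an order larger than $a-1$ uniformly in $\beta$.

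**Key words.** reduced-order models, conditional-value-at-risk, rare events, high-dimensional integration, complexity

**AMS subject classifications.** 35R60, 60F10, 65D30, 65Y20

## 1. Introduction

Risk-averse design measures a quantity of interest (QoI) $X$ by its upper tail. The Conditional-Value-at-Risk $\mathrm{CVaR}_\beta[X]$ is the mean of the worst fraction $1-\beta$ of outcomes, and it moves from the expected value to the worst case as $\beta$ increases from $0$ to $1$. Its computation poses two difficulties that the expected value does not. The integrand has a kink, so high-order quadrature theory does not apply. In addition, the relevant parameters form a risk region of probability $1-\beta$, which first has to be found.

Heinkenschloss, Kramer, Takhtaganov, and Willcox [9] locate this region with a reduced-order model (ROM) and evaluate the full-order model (FOM) only there. Their estimator converges at the Monte Carlo order $1/2$. With an accurate ROM, each FOM sample requires about $1/(1-\beta)$ ROM evaluations [9, eq. (4.10)]. Thus the cost of a high risk level is transferred to the ROM. This paper asks whether that cost is intrinsic.

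We show that it is not, for nondegenerate QoIs that depend holomorphically on uniform parameters with weights $j^{-a}$, $a>2$. For these QoIs, $\mathrm{CVaR}_\beta$ can be computed at every order below $a-1$ in terms of total work, uniformly over $\beta\in(0,1)$ (Theorem 4.5). This order is optimal among deterministic algorithms (Theorem 5.1). Nondegeneracy requires neither convexity nor monotonicity, and it holds almost surely under arbitrarily small random linear perturbations (Theorem 2.3). The results are asymptotic in the tolerance. They assume exact arithmetic and a FOM that accepts complex parameters.

As in the second approach of [9], a ROM determines a biasing density and FOM values correct it. Here the ROM $f_r$ is piecewise affine, and the biasing density is proportional to $e^{\zeta f_r}$ with complex $\zeta$. The real part of $\zeta$ moves mass into the tail, and the imaginary part resolves the kink. On each piece the density is a product, and the correction factor is holomorphic. The main work is to show that the number of pieces is subpolynomial in $1/\varepsilon$ and that the correction has a sparse expansion, both uniformly in the risk level.

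Adaptive and local ROMs for CVaR are developed in [8, 13, 18]. They improve the surrogate, whose tail is still sampled. Deo and Murthy [6] construct importance samplers that are asymptotically efficient as $\beta\to1$, at the Monte Carlo order. Design-point and large-deviation approximations [2, 16] become accurate as the event becomes rare, but do not by themselves converge at a fixed level. For holomorphic models, polynomial surrogates converge uniformly at every order below $a-1$ [3, 4], and sparse quadrature computes the mean at every order below $2a-1$ [17]. These results do not bound the cost of computing a tail functional of the surrogate. Our total work has the same exponent as the number of coefficients of such a surrogate. Gilbert, Kuo, and Srikumar [7] obtain distribution functions at nearly first order, in absolute error, for Gaussian inputs under a monotonicity condition. They point out that their method does not extend to uniform parameters. We know of no earlier bound on the total work for CVaR in this setting that is both of higher order and uniform in $\beta$.

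Several ingredients are classical. We use saddlepoint tilting [5], transform inversion by Poisson summation [1], and Filon's device of integrating an oscillatory factor exactly [10]. The genericity theorem is an infinite-dimensional counterpart of the generic optimality conditions of Spingarn and Rockafellar [15]. Its proof exposes one random coefficient at a time, as in the isolation lemma [11].

Section 2 states the assumptions and proves that they are generic. Section 3 analyzes the tail of the QoI. Section 4 constructs the estimator and bounds its work. Section 5 proves optimality and verifies the assumptions for a convection-diffusion-reaction equation. Section 6 concludes.

## 2. Problem formulation and background

Section 2.1 specifies the model and the measure of cost. Section 2.2 introduces nondegeneracy, and section 2.3 collects facts about tilted uniform distributions.

### 2.1. The quantity of interest and the cost model

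Fix $a>2$ and set $b_j=j^{-a}$. The parameter $\xi$ has the uniform product distribution $\rho$ on $\Xi=[-1,1]^{\mathbb N}$. We regard $\Xi$ as a compact subset of the Banach space of complex sequences with norm
$$\|z\|=\sum_j b_j|z_j|.$$

**Assumption 2.1.** The QoI $X:\Xi\to\mathbb R$ extends holomorphically to $\{z:\operatorname{dist}(z,\Xi)<\kappa\}$ for some $\kappa>0$, and $|X|\le1$ there.

The bound $1$ is a normalization. Cauchy's estimates give $L=L(\kappa)$ such that
$$|DX(z)v|\le L\|v\|,\qquad |D^2X(z)(v,v')|\le L\|v\|\,\|v'\|\qquad\text{if }\operatorname{dist}(z,\Xi)\le\kappa/2.\tag{2.1}$$
We use the representation of Rockafellar and Uryasev [14],
$$\mathrm{CVaR}_\beta[X]=\min_{t\in[-1,1]}\Big\{t+\frac{\mathbb E[(X-t)_+]}{1-\beta}\Big\}.\tag{2.2}$$

A *FOM evaluation* returns $X(z)$ at one point of the complex neighborhood. The *work* of an algorithm is the number of FOM evaluations plus the number of exact arithmetic operations, comparisons, and evaluations of elementary functions. The evaluation point is stored in an array, and changing one entry is one operation. All computations with the ROM are included in the work.

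### 2.2. Nondegenerate quantities of interest

**Definition 2.2.** The QoI $X$ is *nondegenerate* if the following conditions hold.

- **(N1)** There are $\xi^*\in\Xi$ and $\gamma>0$ with $X(\xi^*)-X(\xi)\ge\gamma\|\xi-\xi^*\|^2$ on $\Xi$.
- **(N2)** There is $J_0$ such that $\ell_j^*:=\partial_jX(\xi^*)\ne0$ for $j>J_0$, and $\sum_{j>J_0}j^{-a-1-\eta}/|\ell_j^*|<\infty$ for every $\eta>0$.
- **(N3)** There are $c_0>0$ and $m_0$ such that, for every $\xi\in\Xi$ and $m\ge m_0$, at least $m$ indices $j>m$ satisfy $|\partial_jX(\xi)|\ge c_0m^{-a}$.

Conditions (N1) and (N2) are quadratic growth and strict complementarity at the worst-case parameter. Condition (N3) says that the upper bound $Lb_j$ on the sensitivities has the right order for a positive fraction of the indices. Our algorithm is given neither $\xi^*$ nor any of these constants.

**Theorem 2.3.** *Let $X$ satisfy Assumption 2.1, let $\alpha>0$, and let $g_1,g_2,\dots$ be independent and uniform on $[-1,1]$. Then*
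$$X_g(\xi)=X(\xi)+\alpha\sum_jg_jb_j\xi_j$$
*is nondegenerate almost surely.*

*Proof.* The functions $H_j=\partial_jX/b_j$ are $L$-Lipschitz. Put $G=\max_\Xi X_g-X_g$. Constants in almost sure statements may depend on $g$.

*Step 1: condition (N3).* Fix a finite $\alpha/(4L)$-net of $\Xi$. At a net point, the events $|H_j+\alpha g_j|\ge\alpha/2$ are independent and have probability at least $1/2$. By Hoeffding's inequality, the probability that fewer than $m$ of them occur for $m<j\le5m$ is at most $e^{-m/2}$. The Borel–Cantelli lemma and the Lipschitz bound give (N3) with $c_0=5^{-a}\alpha/4$.

*Step 2: growth in each coordinate.* Fix $(g_i)_{i\ne j}$ and write $V(v)=\max_\Xi X_g$ as a function of $v=\alpha b_jg_j\in\mathbb R$. It is convex and $1$-Lipschitz, so $V''$ is a measure of mass at most $2$. By the Hardy–Littlewood maximal inequality, outside a set of $v$ of length $C/\lambda$ we have $V''([v-r,v+r])\le\lambda r$ for all $r>0$. For such $v$, and all $u$ and $\xi$,
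$$X_g(\xi)+u\xi_j\le V(v+u)\le V(v)+V'(v)u+\lambda u^2/2.$$
Optimizing in $u$ gives $G(\xi)\ge(\xi_j-V'(v))^2/(2\lambda)$.

Take $\lambda=N/(2jb_j^2)$. The exceptional probabilities sum to at most $C(\alpha N)^{-1}\sum_jjb_j$, which tends to zero as $N\to\infty$. Hence, almost surely, the maximizer $\xi^*$ is unique, and $\Delta=\xi-\xi^*$ satisfies
$$b_j|\Delta_j|\le C\sqrt{G(\xi)/j}\qquad\text{for all }j\text{ and }\xi.\tag{2.3}$$
Since also $b_j|\Delta_j|\le2b_j$, we have $b_j|\Delta_j|\le C(Gb_j/j)^{1/3}$. This is summable because $a>2$, so
$$\|\Delta\|\le CG(\xi)^{1/3}.\tag{2.4}$$

*Step 3: coordinates on the boundary.* Let $\xi^{j,\pm}$ be the lexicographically largest maximizer of $X_g$ on the face $\xi_j=\pm1$. It does not depend on $g_j$. Thus $U_j^\pm=\alpha g_j+H_j(\xi^{j,\pm})$ satisfies $\Pr[|U_j^\pm|\le t]\le t/\alpha$, and $\mathbb E|U_j^\pm|^{-u}$ is bounded in $j$ for $0<u<1$. Choosing $u$ with $u(1+\eta)>1$ shows that, almost surely,
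$$\sum_jj^{-1-\eta}/|U_j^\pm|<\infty\qquad\text{for all }\eta>0.\tag{2.5}$$
If $\xi_j^*=\pm1$, then $\xi^{j,\pm}=\xi^*$ and $\ell_j^*=\partial_jX_g(\xi^*)=b_jU_j^\pm$. Therefore (N2) follows once $I=\{j:|\xi_j^*|<1\}$ is shown to be finite.

*Step 4: coordinates in the interior.* For $j\in I$ we have $\ell_j^*=0$. Moreover, moving $\xi^*_j$ to $1$ changes $X_g$ by at most $Cb_j$. Hence
$$|U_j^+|\le L\|\xi^{j,+}-\xi^*\|,\qquad G(\xi^{j,+})\le Cb_j.\tag{2.6}$$
By (2.4), all large $j\in I$ satisfy $|U_j^+|\le j^{-2/3}$. The sum of $j^{-1/2}$ over the indices with this property has finite expectation. Thus $\sum_{j\in I}j^{-1/2}<\infty$ almost surely.

By (2.5), we can choose $J$ with $\sum_{j>J,\,j\notin I}b_j^2/|\ell_j^*|\le1/(4L)$. Let $\Delta''$ be the part of $\Delta$ on these indices, and let $\Delta'=\Delta-\Delta''$. Then (2.3) gives $\|\Delta'\|^2\le CG$. Optimality of $\xi^*$ gives $\ell_j^*\Delta_j\le0$ for all $j$. By the Cauchy–Schwarz inequality, $|\Delta_j|\le 2$, and Taylor's theorem,
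$$\|\Delta''\|^2\le\frac1{2L}\sum_j|\ell_j^*\Delta_j|\le\frac1{2L}\big(G+L\|\Delta'\|^2+L\|\Delta''\|^2\big).$$
This proves (N1). Now (2.6) improves to $|U_j^+|\le Cb_j^{1/2}$ for $j\in I$. Since $\sum_jb_j^{1/2}<\infty$, the Borel–Cantelli lemma, applied for each integer $C$, shows that $I$ is finite. ∎

### 2.3. Tilted uniform distributions

For real $u$ and $r$, define the complex measure
$$\mu(dx)=\frac{e^{u(1+ir)x}\,dx}{\int_{-1}^1e^{uy}\,dy}\qquad\text{on }[-1,1].$$
Its modulus $|\mu|$ is a probability measure. Write $\mu(1)$ for $\int d\mu$, and let $\operatorname{sign}0=1$.

**Lemma 2.4.** *For integers $m\ge1$,*
$$\|x-\operatorname{sign}u\|_{L^m(|\mu|)}\le\min\Big\{2,\frac m{|u|}\Big\}\le\frac{2\sqrt m}{\sqrt{\max\{1,|u|\}}}.\tag{2.7}$$
*Furthermore, $|\mu(1)|\ge(1+r^2)^{-1/2}$. If $|u|\ge2$, then $|\mu(1)|\le\exp(-r^2/(3+3r^2))$.*

*Proof.* The case $u=0$ is immediate. Otherwise, $|x-\operatorname{sign}u|$ is an exponential variable of rate $|u|$ conditioned to be at most $2$, which gives (2.7). The other claims follow from
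$$|\mu(1)|^2=\frac{1+\sin^2(ru)/\sinh^2u}{1+r^2}$$
and from $u^2/\sinh^2u\le1/3$ for $|u|\ge2$. ∎

We also use the following consequence of the exponential series:
$$\|V\|_{L^m}\le\sigma\sqrt m\ \text{ for all }m\ge1\quad\Longrightarrow\quad\mathbb E\exp\big(V^2/(4e\sigma^2)\big)\le2.\tag{2.8}$$

## 3. Analysis of the tail

Throughout sections 3 and 4, $X$ satisfies Assumption 2.1 and is nondegenerate. Section 3.1 truncates the parameter, section 3.2 compares the tail with that of a convex function, and section 3.3 locates the worst case.

### 3.1. Truncation and notation

Fix $0<s<a-1$. Put $s_1=(s+a-1)/2$ and $p=1/(1+s_1)$. Let $\delta>0$ be sufficiently small in terms of $a$ and $s$. In particular, $(1-\delta)s_1>s$, $a-1-\delta>s_1$, and $\delta<a-2$. For a large integer $k$, set
$$\tau=e^{-k},\quad\varepsilon_k=e^{-(1-\delta)k},\quad M=\lceil e^{k/s_1}\rceil,\quad d=\lceil k^{1-\delta}\rceil,\quad\theta_{\max}=e^{ka/(a-1)}.$$
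Then
$$\sum_{j>M}b_j\le\tau,\qquad\theta_{\max}\tau^2\to0,\qquad\theta_{\max}^{1/a}=o(M).\tag{3.1}$$
All statements below are for sufficiently large $k$. The constants $c,C>0$ and the $o(\cdot)$ terms depend only on $a$, $s$, $\kappa$, and the constants and sums in Definition 2.2.

For $j>J_0$ let $w_j=b_j^2/|\ell_j^*|$. By (N2), $w_j$ is $j^{1-a+\delta}$ times a summable sequence. Hölder's inequality gives, for $n\ge\max\{J_0,1\}$,
$$\sum_{j>n}w_j\le Cn^{1-a+\delta},\qquad\sum_{j>n}\sqrt{w_j}\le Cn^{(2-a+\delta)/2},\qquad\sum_{j>J_0}w_j^p\le C.\tag{3.2}$$

Let $f(x)=X(x_1,\dots,x_M,0,\dots)$ on $[-1,1]^M$. By (2.1) and (2.2),
$$|\mathrm{CVaR}_\beta[X]-\mathrm{CVaR}_\beta[f]|\le L\tau\qquad\text{for all }\beta.\tag{3.3}$$
The indices in (N3) satisfy $j\le Cm$ by (2.1). They are therefore at most $M$ whenever $m=O(\theta_{\max}^{1/a})$.

Let $x^*$ be the truncation of $\xi^*$, and put $f^*=f(x^*)$ and $\Delta=x-x^*$. Define
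$$G=f^*-f(x),\qquad Y(\Delta)=\sum_j|\ell_j^*\Delta_j|,\qquad W(\Delta)=Y(\Delta)+L\|\Delta\|^2.$$
The function $\widetilde G(\Delta)=X(\xi^*)-X(\xi^*+\Delta)$ satisfies $|\widetilde G-Y|\le L\|\Delta\|^2/2$ and $|G-\widetilde G|\le L\tau\|\Delta\|$, by (2.1). Together with (N1), this gives
$$\gamma\|\Delta\|^2-L\tau\|\Delta\|\le G\le W+L\tau^2/2.\tag{3.4}$$
Requiring $b_j|\Delta_j|\le m^{-a}$ for all $j\le m$ shows that
$$\Pr\big[\|\Delta\|\le3m^{1-a}\big]\ge\prod_{j\le m}\tfrac12(j/m)^a\ge e^{-Cm}.\tag{3.5}$$

At any $x\in[-1,1]^M$, inward difference quotients with step $e^{-k^2}$ use $M+1$ FOM evaluations and give slopes $\ell_j(x)$ with
$$|\ell_j(x)-\partial_jf(x)|\le b_j\tau,\qquad|\ell_j(x)-\ell_j^*|\le Cb_j(\|x-x^*\|+\tau).\tag{3.6}$$

### 3.2. Comparison with a convex function

Define the transform $Z(\zeta)=\mathbb E[e^{\zeta f}]$. The quantity $e^{-\theta f^*}Z(\theta)$ can be exponentially small in $\theta^{1/a}$. The next lemma determines it up to a constant factor.

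**Lemma 3.1.** *For $0<\theta\le\theta_{\max}$, the three quantities*
$$e^{-\theta f^*}Z(\theta),\qquad\mathbb E\big[e^{-\theta G+c\theta\|\Delta\|^2}\big],\qquad\mathbb E\big[e^{-\theta W}\big]$$
*agree up to constant factors. If $1\le\theta\le\theta_{\max}/2$ and $\lambda=\frac12\theta^{1-1/(2a)}$, then*
$$Z(\theta+\lambda)Z(\theta-\lambda)\le CZ(\theta)^2.\tag{3.7}$$

*Proof.* Split $\Delta=\Delta'+\Delta''$ into the coordinates $j\le J$ and $j>J$, where $J\ge J_0$. By (N1), $W\le\widetilde G+\frac32L\|\Delta\|^2\le\widetilde G/c_1$ for some $c_1\in(0,1]$. By (2.1),
$$\widetilde G(\Delta)\ge\widetilde G(\Delta')+\widetilde G(\Delta'')-L\|\Delta'\|\|\Delta''\|.$$
Young's inequality now gives $c>0$ and $C_1\ge2L$, independent of $J$, such that
$$\begin{aligned}G-c\|\Delta\|^2&\ge\tfrac{c_1}2W(\Delta')+Y(\Delta'')-C_1(\|\Delta''\|^2+\tau^2),\\ W(\Delta)&\le2W(\Delta')+Y(\Delta'')+C_1\|\Delta''\|^2.\end{aligned}$$

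Under the probability measure proportional to $e^{-\theta Y(\Delta'')}\rho$, (2.7) bounds the $L^m$ norm of $\sqrt\theta\|\Delta''\|$ by $2\sqrt m\sum_{j>J}\sqrt{w_j}$. By (3.2) and (2.8), we can fix $J$, independently of $k$ and $\theta$, so that $\exp(C_1\theta\|\Delta''\|^2)$ has mean at most $2$. Its reciprocal then has mean at least $1/2$.

Let $A(\theta)=\mathbb E[e^{-\theta W(\Delta')}]$ and $B(\theta)=\mathbb E[e^{-\theta Y(\Delta'')}]$. Since $\theta\tau^2\le1$, we obtain
$$\mathbb E\big[e^{-\theta G+c\theta\|\Delta\|^2}\big]\le CA(c_1\theta/2)B(\theta),\qquad\tfrac12A(2\theta)B(\theta)\le\mathbb E[e^{-\theta W}]\le C\,\mathbb E[e^{-\theta G}].$$
For $0<u\le1$ we have $W(u\Delta')\le uW(\Delta')$. Contracting the $J$-dimensional cube towards $x^*$ by the factor $u$ therefore gives $A(\theta)\le A(u\theta)\le u^{-J}A(\theta)$. Hence all three quantities are comparable to $A(\theta)B(\theta)$.

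Finally, $(\log B)''$ is a sum of variances. On $[\theta/2,3\theta/2]$, (2.7) bounds it by $C\sum_j\min\{b_j^2,\theta^{-2}\}\le C\theta^{1/a-2}$. This proves (3.7). ∎

Define the expected excess and its Chernoff exponent by
$$S(t)=\mathbb E[(f-t)_+],\qquad\psi_t(\theta)=\log Z(\theta)-\theta t-\log\theta.$$
The function $\psi_t$ is convex, and $S(t)\le e^{\psi_t(\theta)}$ for all $\theta>0$. Our errors will be small multiples of $e^{\psi_t(\theta)}$. The next lemma converts such an error into a shift of the threshold $t$, which is what removes the factor $1/(1-\beta)$ in (2.2).

**Lemma 3.2.** *If $-1\le t\le f^*-\varepsilon_k/4$, then*
$$\min_{1\le\theta\le\theta_{\max}}e^{\psi_t(\theta)}\le C\,\frac{S(t)-S(t+\varepsilon_k)}{\varepsilon_k}.\tag{3.8}$$
*Every $\theta\ge1$ with $\psi_t(\theta)\le3$ satisfies $\theta\le\theta_{\max}/2$.*

*Proof.* Let $V(u)=\Pr[W\le u]$ and $U(u)=\int_{u-\varepsilon_k}^uV$. Since $W$ is convex, both functions are log-concave by Prékopa's theorem that marginals of log-concave functions are log-concave [12]. Put $g=f^*-t-L\tau^2/2\in[\varepsilon_k/5,2]$. By (3.4),
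$$S(t)-S(t+\varepsilon_k)\ge U(g).$$

Let $\theta_0\ge0$ be a supergradient of $\log U$ at $g$, and set $\theta=\theta_0+2/g\ge1$. Since $W\le C\|\Delta\|$, (3.5) gives
$$U(g/2)\ge\frac{\varepsilon_k}{20}V\Big(\frac{\varepsilon_k}{20}\Big)\ge\exp\big(-C\varepsilon_k^{-1/(a-1)}\big).$$
Concavity and $U\le1$ give $\theta_0g/2\le-\log U(g/2)$. Thus $\theta g\le C\varepsilon_k^{-1/(a-1)}\le C/\varepsilon_k$, and $\theta\le C\varepsilon_k^{-a/(a-1)}\le\theta_{\max}$.

The inequality $U(u)\le U(g)e^{\theta_0(u-g)}$ implies
$$\frac{1-e^{-\theta\varepsilon_k}}{\theta}\,\frac{\mathbb E[e^{-\theta W}]}{\theta}=\int_0^\infty e^{-\theta u}U(u)\,du\le\frac{e^2g}2e^{-\theta g}U(g).$$
By Lemma 3.1 and $y/(1-e^{-y})\le1+y$, it follows that
$$e^{\psi_t(\theta)}\le Cg(\theta+1/\varepsilon_k)U(g)\le CU(g)/\varepsilon_k.$$
This is (3.8).

For any $\theta\ge1$, (3.5) with $m=\lceil\theta^{1/a}\rceil$ gives $\psi_t(\theta)\ge\theta\varepsilon_k/4-C\theta^{1/a}$. So $\psi_t(\theta)\le3$ forces $\theta\le C\varepsilon_k^{-a/(a-1)}=o(\theta_{\max})$. ∎

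### 3.3. Locating the worst case

**Lemma 3.3.** *With work $Me^{o(k)}$ one can compute $\widehat x\in[-1,1]^M$ such that $\|\widehat x-x^*\|\le\theta_{\max}^{-1/2}$. The numbers $f(\widehat x)$, $f^*$, and $\max f$ differ by $o(\varepsilon_k)$.*

*Proof.* Suppose that $\|x-x^*\|\le r$, where $r>\theta_{\max}^{-1/2}$, so that $\tau=o(r)$. We form candidates $y$ as follows. For $j>d$, put $y_j=\operatorname{sign}\ell_j(x)$. For $j\le d$, let $y_j$ range over $k^2+1$ equispaced points, including the endpoints, of $\{u\in[-1,1]:b_j|u-x_j|\le r\}$. There are $(k^2+1)^d=e^{o(k)}$ candidates.

If $j>d$ and $y_j\ne x_j^*$, then (3.6) gives $|\ell_j^*|\le Cb_jr$. Hence $b_j\le Crw_j$ and $|\ell_j^*|\le Cr^2w_j$. If $j\le d$, either $x_j^*=\pm1$ is itself a grid point, or $\ell_j^*=0$ and some grid point has $b_j|y_j-x_j^*|\le r/k^2$. By (3.2), some candidate has $W(y-x^*)=o(r^2)$.

By (3.4), the candidate with the largest value of $f$ has $G\le o(r^2)$ and lies within $r/2$ of $x^*$. Starting from $x=0$ and $r=2$, we obtain $\widehat x$ after $O(k)$ such steps. At the last step $G\le C/\theta_{\max}$, while (3.4) gives $G\ge-C\tau^2$ everywhere. This proves the second claim. ∎

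## 4. CVaR estimation with ROM-based biasing densities

Section 4.1 gives a quadrature rule for complex product measures. Section 4.2 combines it with a ROM to compute $Z$. Section 4.3 recovers CVaR.

### 4.1. Quadrature for complex product measures

Write $|z|_1=\sum_j|z_j|$ on $\mathbb C^M$. A measure $\mu_j$ is *centered* if $\int z\,d\mu_j=0$.

**Lemma 4.1.** *Let $F$ be holomorphic for $|z|_1<\varrho$, where $\varrho>2\sqrt k$, with $|F(z)|\le C\exp(|z|_1^2)$. Let $\mu=\bigotimes_{j\le M}\mu_j$ be supported in $|z|_1<\varrho/e$. Suppose that each $|\mu_j|$ is a probability measure with $\|z\|_{L^m(|\mu_j|)}\le\sigma_j\sqrt m$ for all $m\ge1$. Set $q_j=(6\sqrt k\sigma_j)^2$ if $\mu_j$ is centered and $q_j=6\sqrt k\sigma_j$ otherwise. Assume that*
$$\sum_j\sigma_j\le\tfrac1{10},\qquad\max_jq_j\le1,\qquad\sum_jq_j^p=o(k).\tag{4.1}$$
*Given the $\sigma_j$ and the moments of the $\mu_j$ up to order $k$, one can compute $\int F\,d\mu$ with error $e^{-k+o(k)}$, using $Me^{o(k)}$ operations and values of $F$. Moreover,*
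$$\Big|\int F\,d\mu\Big|\le e^{o(k)}\Big(e^{-k}+\max_{|I|\le k}\prod_{j\notin I}|\mu_j(1)|\Big).\tag{4.2}$$

*Proof.* Let $F_\nu$ be the Taylor coefficients at $0$. For $z$ in the support of $\mu$, Cauchy's estimate for $u\mapsto F(uz)$ on $|u|\le e$ gives
$$\Big|F(z)-\sum_{|\nu|\le k}F_\nu z^\nu\Big|\le Ce^{-k}\exp(e^2|z|_1^2).$$
By Minkowski's inequality, (4.1), and (2.8), this remainder contributes at most $Ce^{-k}$ to the integral.

Cauchy's estimate with radii $\nu_j/\sqrt{|\nu|}$ gives $|F_\nu|\le C\prod_{\nu_j>0}(e\sqrt k/\nu_j)^{\nu_j}$ for $|\nu|\le k$. A term with $\nu_j=1$ integrates to zero if $\mu_j$ is centered. Therefore
$$\Big|F_\nu\int z^\nu d\mu\Big|\le Ct_\nu\prod_{\nu_j=0}|\mu_j(1)|,\qquad t_\nu:=\prod_{\nu_j>0}q_j2^{-\nu_j}\le1.$$
In addition,
$$\Gamma:=\sum_\nu t_\nu^p\prod_j(\nu_j+1)\le\prod_j(1+Cq_j^p)=e^{o(k)}.$$
Since $\sum_\nu t_\nu\le\Gamma$, (4.2) follows.

Retain the indices in $\Lambda=\{\nu:|\nu|\le k,\ t_\nu\ge e^{-k/(1-p)}\}$. The omitted terms sum to at most $C\Gamma e^{-k}$, and
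$$\sum_{\nu\in\Lambda}\prod_j(\nu_j+1)\le\Gamma e^{kp/(1-p)}\le\Gamma M.$$
Replace $F_\nu$ by the tensor divided difference with step $e^{-k^2}$, which uses $\prod_j(\nu_j+1)$ values. It is an average of $\partial^\nu F(z)/\nu!$ over points with $|z|_1\le ke^{-k^2}$. This function is bounded by $e^{O(k\log k)}$ for $|z|_1\le1$, and so are the moments. By the Schwarz lemma, the total additional error is $e^{-k^2+O(k\log k)}$.

After the $q_j$ are sorted, depth-first search lists the downward closed set $\Lambda$ with $k^{O(1)}$ operations per element. The product of the $\mu_j(1)$ over $\nu_j=0$ consists of at most $k+1$ runs of consecutive factors. A binary tree of partial products supplies each run in $O(\log M)$ operations. ∎

### 4.2. Using a ROM to compute the transform

Let $\zeta=\theta+i\omega$ with $1\le\theta\le\theta_{\max}$, and put $\theta_1=k^{a(1+\delta)}$. We call $\theta$ *moderate* if $\theta\le\theta_1$ and *extreme* otherwise. Set $\Theta=k^\delta\theta_1$ in the first case and $\Theta=\theta$ in the second.

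For $j\le d$, divide the $j$th coordinate interval into $\lceil2k^2\sqrt\Theta\,b_j\rceil$ equal parts. This divides $[-1,1]^M$ into cells $Q=\prod_jQ_j$.

- For moderate $\theta$, retain all cells and let $x^Q$ be the midpoint of $Q$.
- For extreme $\theta$, let $x^Q$ agree with the midpoint for $j\le d$ and with $\widehat x$ for $j>d$. Retain $Q$ if $\|x^Q-\widehat x\|\le2R$, where $R=k^{1/2+\delta}/\sqrt\theta$.

The retained cells play the part of the $\epsilon$-risk region in [9]. Only $k^{O(1)}$ intervals per coordinate can occur in them. They can therefore be listed with work $k^{O(d)}=e^{o(k)}$.

On a retained cell, the ROM is
$$f_r(x)=f(x^Q)+\sum_j\ell_j(x_j-x_j^Q),\qquad\ell_j=\ell_j(x^Q).$$
By (2.1) and (3.6), for complex $x$ with $\|x-x^Q\|\le\kappa/2$,
$$|f(x)-f_r(x)|\le C(\|x-x^Q\|^2+\tau^2).\tag{4.3}$$
The biasing measure $\mu$ is the product of the measures $\mu_j(dx)=e^{\zeta\ell_jx}dx/\int_{Q_j}e^{\theta\ell_jy}dy$ on $Q_j$. With $Z_Q=\int_Qe^{\theta f_r}d\rho$, we have
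$$\int_Qe^{\zeta f}d\rho=e^{i\omega f_r(0)}Z_Q\int e^{\zeta(f-f_r)}d\mu.\tag{4.4}$$
The factor $Z_Q$ and the moments of the $\mu_j$ have closed forms.

**Lemma 4.2.** *Fix $K\ge1$. For $|\omega|\le K\Theta$, one can compute $\widehat Z(\zeta)$ with work $Me^{o(k)}$ such that*
$$|\widehat Z(\zeta)-Z(\zeta)|\le e^{-k+o(k)}Z(\theta).\tag{4.5}$$
*If, in addition, $\theta$ is extreme, then*
$$|Z(\zeta)|\le e^{o(k)}\big(e^{-k}+\exp(-c\,\theta^{1/a-2}\omega^2)\big)Z(\theta).\tag{4.6}$$
*The constants may depend on $K$.*

*Proof.* We apply Lemma 4.1 to $F=e^{\zeta(f-f_r)}$ in the variables
$$z_j=k^\delta\sqrt\Theta\,b_j(x_j-\bar x_j),$$
for a center $\bar x$ chosen below. For $j\le d$, take $\bar x_j=x_j^Q$ and $\sigma_j=k^{\delta-2}$. These coordinates contribute $o(1)$ to the first two expressions in (4.1), and at most $d=o(k)$ to the third.

*Moderate $\theta$.* For $j>d$, take $\bar x_j=0$ and $\sigma_j=k^\delta\sqrt\Theta\,b_j$. Then
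$$\sum_{j>d}\sigma_j\le k^{1-a/2+O(\delta)},\quad\max_{j>d}q_j\le k^{(1-a)/2+O(\delta)},\quad\sum_{j>d}q_j^p\le k^{1-p(a-1)/2+O(\delta)}.$$
Thus (4.1) holds for small $\delta$.

*Extreme $\theta$.* For $j>d$, take the complex mean $\bar x_j=\int x\,d\mu_j/\mu_j(1)$, so that $\mu_j$ is centered in the variable $z_j$. By Lemma 2.4, $|\bar x_j-y|\le(1+K)\int|x-y|\,d|\mu_j|$ for every $y$. We may therefore take
$$\sigma_j=\frac{2(2+K)k^\delta\sqrt\theta\,b_j}{\sqrt{\max\{1,\theta|\ell_j|\}}}.$$
We claim the following bounds, whose right-hand sides do not depend on $\theta$:
$$\sigma_j\le Ck^\delta\sqrt{w_j},\qquad\sqrt\theta\,b_j|\bar x_j-x_j^*|\le C\sqrt{w_j}.\tag{4.7}$$
If $|\ell_j-\ell_j^*|\le|\ell_j^*|/2$, then $x_j^*=\operatorname{sign}\ell_j$, and both bounds follow from (2.7). Otherwise, (3.6) and $\|x^Q-x^*\|\le3R$ give $|\ell_j^*|\le Cb_jR$. By (3.2),
$$\sqrt\theta\,b_j\le Ck^{1/2+\delta}w_j\le\sqrt{w_j},$$
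and both bounds follow again. Now (3.2) and (4.7) give
$$\sum_{j>d}\sigma_j\le k^{1-a/2+O(\delta)},\quad\max_{j>d}q_j\le k^{2-a+O(\delta)},\quad\sum_{j>d}q_j^p\le Ck^{(1+2\delta)p}.$$
Thus (4.1) holds in this case too.

*The integrand.* In the moderate case $\bar x=x^Q$. In the extreme case, (4.7), (3.2), and Lemma 3.3 give $\|\bar x-x^Q\|\le2\Theta^{-1/2}$. Take $\varrho=\kappa k^\delta\sqrt\Theta/4$. The cells have diameter $o(1)$, so the support condition holds. By (4.3),
$$|\zeta|\,|f-f_r|\le C+Ck^{-2\delta}|z|_1^2\le C+|z|_1^2.\tag{4.8}$$
Hence Lemma 4.1 computes (4.4) with error $e^{-k+o(k)}Z_Q$.

By (4.8), $\theta|f-f_r|$ has bounded mean under $|\mu|$. Jensen's inequality gives $Z_Q\le C\int_Qe^{\theta f}d\rho$, so $\sum_QZ_Q\le CZ(\theta)$. On discarded cells we have $\|\Delta\|\ge R$. By Lemma 3.1, they contribute at most $Ce^{-c\theta R^2}Z(\theta)\le e^{-k}Z(\theta)$. This proves (4.5).

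For extreme $\theta$, let $m=\lfloor(c_0\theta/4)^{1/a}\rfloor\ge2k$. By (N3) and (3.6), at least $m$ indices $j>m$ have $\theta|\ell_j|\ge2$. Each has $|\mu_j(1)|\le\exp(-c\omega^2/\theta^2)$ by Lemma 2.4. At least $m/2$ of these factors occur in every product in (4.2). Summing over the cells proves (4.6). ∎

The next lemma identifies the frequencies that can be omitted. Recall that $\lambda=\frac12\theta^{1-1/(2a)}$, and define
$$\Omega=\Theta\ \text{ for moderate }\theta,\qquad\Omega=2k^{(1+\delta)/2}\lambda\ \text{ for extreme }\theta.$$
In both cases $\Omega\le\Theta$ and $\Omega/\lambda\le k^{O(1)}$.

**Lemma 4.3.** *If $|\omega|\ge\Omega$, then $|Z(\theta+i\omega)|\le e^{-k+o(k)}Z(\theta)$.*

*Proof.* Let $m=\lceil\max\{\theta,\theta_1\}^{1/a}\rceil\ge k$. Condition on $x_1,\dots,x_m$, and put $x^0=(x_1,\dots,x_m,0,\dots)$. By (N3), there are at least $k$ indices $j>m$ with $|\partial_jf(x^0)|\ge c_0m^{-a}$. Let $I$ consist of the first $k$ of them, and condition on all remaining coordinates outside $I$.

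Let the coordinates in $I$ range over the closed complex unit polydisc. By (2.1), $\partial_jf$ stays within $o(m^{-a})$ of $\partial_jf(x^0)$ for $j\in I$, and $\theta f$ varies by at most $2Lk$. For each $j\in I$, deform $[-1,1]$ to the unit half-circle on which $\omega\,\partial_jf(x^0)\operatorname{Im}x_j\ge0$. Integrating $Df$ from $\operatorname{Re}x$ to $x$ gives
$$\omega\operatorname{Im}f(x)\ge\tfrac12c_0m^{-a}|\omega|\sum_{j\in I}|\operatorname{Im}x_j|.$$
We have $\int_0^\pi e^{-y\sin\phi}d\phi\le\pi/y$. So the conditional mean of $e^{\zeta f}$ is at most $(e^{2L}\pi m^a/(c_0|\omega|))^k$ times that of $e^{\theta f}$ in modulus.

Consequently, there is a constant $K$ such that $|Z(\zeta)|\le e^{-k}Z(\theta)$ for $|\omega|\ge K\max\{\theta,\theta_1\}$. This settles the moderate case. In the extreme case, (4.6) covers $\Omega\le|\omega|\le K\theta$, because $\theta^{1/a-2}\Omega^2=k^{1+\delta}$. ∎

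### 4.3. The estimator and its work

**Algorithm 4.1. Estimation of the expected excess.**

**Input:** Threshold $t\ge-1$ and the point $\widehat x$ from Lemma 3.3.
**Output:** Estimate $\widehat S(t)$.

1. If $t>f(\widehat x)-\varepsilon_k/2$, return $0$.
2. By ternary search with the values $\widehat Z(\theta)$, find $\theta\in[1,\theta_{\max}]$ at which $\psi_t$ is within $1$ of its minimum on this interval.
3. With $h=\lambda/k$ and $\zeta_n=\theta+inh$, return
$$\widehat S(t)=\frac h{2\pi}\operatorname{Re}\sum_{|nh|\le\Omega}\frac{\widehat Z(\zeta_n)e^{-\zeta_nt}}{\zeta_n^2}.$$

The algorithm uses Lemma 4.2 only with $K=1$.

**Lemma 4.4.** *Algorithm 4.1 has work $Me^{o(k)}$, and for every $t\ge-1$,*
$$S(t+\varepsilon_k)\le\widehat S(t)\le S(t-\varepsilon_k).\tag{4.9}$$

*Proof.* If step 1 returns, then $t+\varepsilon_k\ge\max f$ and (4.9) holds. Otherwise $t\le f^*-\varepsilon_k/4$.

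The function $\psi_t$ is convex and $3$-Lipschitz on $[1,\theta_{\max}]$, and (4.5) gives its values with error $e^{-k+o(k)}$. By convexity, each ternary step raises the minimum over the current interval by at most a constant times this error. Hence $O(k)$ steps suffice. Step 3 uses $k^{O(1)}$ values of $\widehat Z$, which proves the work bound.

We next show that
$$\psi_t(\theta\pm\lambda)\le\psi_t(\theta)+C.\tag{4.10}$$
For $\theta\le2$, this follows from Lipschitz continuity on $[1/2,3]$. Let $\theta>2$. Since $\psi_t(\theta)\le\psi_t(1)+1\le3$, Lemma 3.2 places $\theta\pm\lambda$ in $[1,\theta_{\max}]$. Both values in (4.10) are therefore at least $\psi_t(\theta)-1$. Their sum is at most $2\psi_t(\theta)+C$ by (3.7). This proves (4.10).

Put $T=2\pi/h$. Poisson summation for $u_+e^{-\theta u}$, whose Fourier transform is $(\theta+i\omega)^{-2}$, yields
$$\frac h{2\pi}\sum_{n\in\mathbb Z}\frac{Z(\zeta_n)e^{-\zeta_nt}}{\zeta_n^2}=\sum_{n\in\mathbb Z}e^{\theta nT}S(t+nT).$$
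For $n\ne0$, apply the Chernoff bound at $\theta+\lambda\operatorname{sign}n$. By (4.10), the $n$th term on the right is at most $Ce^{\psi_t(\theta)}e^{-2\pi k|n|}$. On the left, use (4.5) for $|nh|\le\Omega$ and Lemma 4.3 otherwise. Since $h\sum_n|\zeta_n|^{-2}\le C/\theta$, we obtain
$$|\widehat S(t)-S(t)|\le e^{-k+o(k)}e^{\psi_t(\theta)}\le S(t)-S(t+\varepsilon_k).$$
The last step uses (3.8) and $e^{-k+o(k)}=o(\varepsilon_k)$. Convexity of $S$ gives $S(t)-S(t+\varepsilon_k)\le S(t-\varepsilon_k)-S(t)$, and (4.9) follows. ∎

**Algorithm 4.2. Estimation of $\mathrm{CVaR}_\beta$.**

**Input:** Exponents $a$ and $s$, level $\beta$, tolerance $\varepsilon$, and the FOM.
**Output:** Estimate $\widehat{\mathrm{CVaR}}_\beta[X]$.

1. Take the smallest $k\ge2$ with $k^2\varepsilon_k\le\varepsilon$, and compute $\widehat x$.
2. Set $[l,r]=[-1,1]$, and write $\widehat\Phi(t)=t+\widehat S(t)/(1-\beta)$.
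3. While $r-l>12\varepsilon_k$, let $t_1<t_2$ trisect $[l,r]$. If $\widehat\Phi(t_1)\le\widehat\Phi(t_2)$, set $r=t_2+\varepsilon_k$. Otherwise set $l=t_1-\varepsilon_k$.
4. Return $\widehat\Phi(r+\varepsilon_k)$.

**Theorem 4.5.** *Let $a>2$ and $0<s<a-1$. Let $X$ satisfy Assumption 2.1 and be nondegenerate. There is $\varepsilon_*>0$ such that, for all $\beta\in(0,1)$ and $0<\varepsilon\le\varepsilon_*$, Algorithm 4.2 satisfies*
$$\big|\widehat{\mathrm{CVaR}}_\beta[X]-\mathrm{CVaR}_\beta[X]\big|\le\varepsilon$$
*and has work at most $\varepsilon^{-1/s}$ in the model of section 2.1. The threshold $\varepsilon_*$ depends only on $a$, $s$, $\kappa$, and the constants and sums in Definition 2.2.*

*Proof.* The function $\Phi(t)=t+S(t)/(1-\beta)$ is convex, and its minimum $\mathrm{CVaR}_\beta[f]$ is attained in $[-1,1]$. By (4.9) and continuity, $\widehat S(t)=S(t')$ for some $t'$ with $|t'-t|\le\varepsilon_k$. Thus
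$$|\widehat\Phi(t)-\Phi(t')|\le\varepsilon_k,$$
whatever the value of $\beta$.

Each iteration multiplies the interval length by at most $3/4$, so there are $O(k)$ iterations. Suppose that $\widehat\Phi(t_1)\le\widehat\Phi(t_2)$. Then $\Phi(t_2')\ge\Phi(t_1')-2\varepsilon_k$ and $t_2'-t_1'\ge(r-l)/6$. By convexity, $\Phi\ge\Phi(t_2')-12\varepsilon_k$ on the discarded part, while $t_2'$ is retained. The other case is symmetric. Hence the minimum over the final interval is at most $\mathrm{CVaR}_\beta[f]+Ck\varepsilon_k$.

Since $S$ is nonincreasing, (4.9) gives
$$\mathrm{CVaR}_\beta[f]-\varepsilon_k\le\widehat\Phi(r+\varepsilon_k)\le\min_{[l,r]}\Phi+13\varepsilon_k.$$
Together with (3.3), the error is at most $Ck\varepsilon_k\le\varepsilon$. By Lemmas 3.3 and 4.4, the work is
$$Me^{o(k)}=\varepsilon^{-1/((1-\delta)s_1)+o(1)}\le\varepsilon^{-1/s}.\qquad∎$$

## 5. Optimality and a model problem

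Section 5.1 shows that the order $a-1$ cannot be improved. Section 5.2 verifies the assumptions for a semilinear PDE without perturbing its QoI.

### 5.1. A matching lower bound

Let $\mathcal L$ be the set of QoIs $c_*\sum_jv_jb_j\xi_j$ with $v_j\in[1,3]$, where $c_*=1/(3\kappa+3\sum_jb_j)$. They satisfy Assumption 2.1 and Definition 2.2 with common constants. Hence Theorem 4.5 holds uniformly on $\mathcal L$.

**Theorem 5.1.** *There is $c>0$ with the following property. For every large $n$ there is $\beta\in(0,1)$ such that every deterministic algorithm using at most $n$ adaptively chosen FOM evaluations has $\mathrm{CVaR}_\beta$ error at least $cn^{1-a}$ for some $X\in\mathcal L$.*

*Proof.* Let $X_0=2c_*\sum_jb_j\xi_j$ and $\theta=n^a$. Consider perturbations
$$P=c_*\sum_{n<j\le5n}v_jb_j\xi_j,\qquad|v_j|\le1.$$
For $u\in[0,1]$, let $\rho_u$ be the probability measure proportional to $e^{\theta(X_0+uP)}\rho$. Write $\mathbb E_u$ for its expectation, and set $D(u)=\mathbb E_u\log(d\rho_u/d\rho)$.

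These are product measures, and only $4n$ factors depend on $u$. For those factors, $\theta b_j\in[5^{-a},1]$. Thus $\theta\mathbb E_uX_0$, $\theta\mathbb E_uP$, and $D(u)$ have second derivatives bounded in modulus by $C_1n$. Moreover, $\operatorname{Var}_0(\theta P)\ge c_1n$ whenever at least $n$ of the $v_j$ equal $\pm1$. By (2.7), the variances of $\theta(X_0+P)$ and $\log(d\rho_u/d\rho)$ under $\rho_u$ are at most $Cn$. These constants do not depend on $n$ or $v$.

Fix $u=\min\{1,c_1/(4C_1)\}$, and define $\beta$ by
$$-\log(1-\beta)=D(0)+C_1u^2n.$$
Run the algorithm on $X_0$. Require that $P$ vanish at its evaluation points, that $\mathbb E_0P=0$, and that $\operatorname{Cov}_0(X_0,P)=0$. These are at most $2n+2$ real homogeneous equations for $v\in[-1,1]^{4n}$. Choose an extreme point of their solution set. It has at least $2n-2\ge n$ entries equal to $\pm1$. The algorithm returns the same value for $X_0$ and for $X_0+P\in\mathcal L$.

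The derivatives of $\mathbb E_uX_0$ and $D(u)$ vanish at $0$, while that of $\theta\mathbb E_uP$ equals $\operatorname{Var}_0(\theta P)$. Hence
$$\theta\mathbb E_u[X_0+P]\ge\theta\mathbb E_0X_0+(c_1u-C_1u^2)n,\qquad D(u)\le D(0)+C_1u^2n/2.$$
By Chebyshev's inequality, there is an event of $\rho_u$-probability at least $1/2$ on which both $\theta(X_0+P)$ and $\log(d\rho_u/d\rho)$ are within $C\sqrt n$ of their means. Its $\rho$-probability is at least $\frac12e^{-D(u)-C\sqrt n}\ge1-\beta$. Therefore
$$\theta\,\mathrm{CVaR}_\beta[X_0+P]\ge\theta\mathbb E_0X_0+(c_1u-C_1u^2)n-C\sqrt n.$$
Jensen's inequality on the risk region of $X_0$ gives
$$\theta\,\mathrm{CVaR}_\beta[X_0]\le\log\mathbb E[e^{\theta X_0}]-\log(1-\beta)=\theta\mathbb E_0X_0+C_1u^2n.$$
The two CVaR values differ by at least $(c_1un/2-C\sqrt n)/\theta$, which proves the claim. ∎

**Remark 5.2.** Holomorphy alone does not make high risk levels tractable. For a graph on $n$ vertices, put $x_v=(1+\xi_v)/2$ and $P=\sum_vx_v-\sum_{\text{edges }uv}x_ux_v$. The maximum of $P$ is the independence number, and $P$ is within $1/4$ of it with probability at least $(4n^2)^{-n}$. For a suitable integer $C$, the QoI $n^{-C}P$ satisfies Assumption 2.1. Its CVaR at $1-\beta=(4n^2)^{-n}$, to accuracy $n^{-C}/8$, determines the independence number. Unless $\mathrm P=\mathrm{NP}$, no Turing machine solves these instances in time polynomial in $n$, $1/\varepsilon$, and $\log(1/(1-\beta))$.

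### 5.2. Convection-diffusion-reaction PDE model

Let $\mathcal D$ be a bounded Lipschitz domain in dimension at most three, and let $U$ be a constant velocity. Consider
$$-\Delta y+U\cdot\nabla y+\Big(A_0+\sum_j\xi_jb_j\phi_j\Big)y^3=1\ \text{ in }\mathcal D,\qquad y=0\ \text{ on }\partial\mathcal D,$$
with QoI $X(\xi)=\int_{\mathcal D}y$. Assume that $A_0\ge\sum_jb_j$, that $0\le\phi_j\le1$, and that $\int_{\mathcal D}\phi_j\ge c_\phi>0$ for all $j$.

The operator is strongly monotone, so the solution $y\in H_0^1(\mathcal D)$ exists and is unique. The equation is a continuous polynomial in $(y,\xi)$ with values in $H^{-1}(\mathcal D)$, and its linearization in $y$ is coercive. The holomorphic implicit function theorem and compactness of $\Xi$ give Assumption 2.1 after rescaling $X$; compare [3].

Let $q$ be the adjoint state. Then
$$\partial_jX=-b_j\int_{\mathcal D}\phi_jy^3q.$$
The maximum principle shows that $y$ is bounded and that $y,q>0$ in $\mathcal D$. Thus $(\xi,\phi)\mapsto\int\phi y^3q$ is positive and continuous on $\Xi\times\{0\le\phi\le1,\ \int\phi\ge c_\phi\}$. This set is compact when the second factor has the weak-$*$ topology. Hence $\partial_jX\le-cb_j$ on $\Xi$ for all $j$.

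Conditions (N1)–(N3) follow with $\xi^*=(-1,-1,\dots)$, and Theorem 4.5 applies. For $a=4$, for example, the work is $\varepsilon^{-1/3-\eta}$ for any fixed $\eta>0$ and small $\varepsilon$, at every risk level.

## 6. Conclusions

For nondegenerate holomorphic QoIs with uniform parameters and weights $j^{-a}$, $a>2$, the optimal deterministic order of CVaR estimation, uniformly in the risk level, is $a-1$. The upper bound counts all operations, including those spent on the ROM, while the lower bound counts only FOM evaluations. Nondegeneracy holds almost surely under arbitrarily small random linear perturbations. For such models, neither the rarity of the risk region nor the kink at its boundary raises the cost exponent above that of building a uniformly accurate polynomial surrogate.

The result concerns asymptotic complexity. The factors $e^{o(k)}$ can be large, the threshold $\varepsilon_*$ can be very small, and the divided differences rely on exact arithmetic. No numerical performance is claimed. The analysis does not cover $1<a\le2$, unbounded parameters, or nonsmooth QoIs such as the maximum temperature in [9]. The optimal order of randomized algorithms also remains open.
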